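# Combining Evidence with Dempster's Rule When Its Conflicts Are Tree-Like

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing beliefs with Dempster's rule is #P-hard. Pinto Prieto and de Haan combine simple support functions in time $2^k\cdot\mathrm{poly}(|x|)$, where $x$ is the input and $k$ is the size of the largest set created when overlapping focal elements are merged into a hierarchy. A chain of small overlaps can make $k$ as large as the frame. In this paper, we replace $k$ by parameters of the graph of conflicts between pieces of evidence. For an explicitly listed frame and rational masses, we compute the mass, belief and plausibility of any set, exactly and deterministically. For simple and dichotomous support functions, this takes time $2^{O(w)}\cdot\mathrm{poly}(|x|)$, where $w$ is the treewidth of the conflict graph, and time $2^w\cdot\mathrm{poly}(|x|)$ if a decomposition of width $w$ is supplied. For arbitrary mass functions it takes time $|x|^{O(b)}$, with no decomposition supplied, where $b\le w+1$ is a parameter that can be constant even when the conflict graph has large cliques. The bound $2^k\cdot\mathrm{poly}(|x|)$ follows from the same method. Finally, assuming FPT ≠ W[1], a recursively enumerable class of conflict graphs allows beliefs to be computed in polynomial time for arbitrary mass functions exactly when it has bounded treewidth.

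## 1 INTRODUCTION

In Dempster-Shafer theory [Shafer, 1976], a piece of evidence supports sets of possibilities without having to divide that support among their members. Independent pieces are pooled by Dempster's rule of combination. Since computing the resulting beliefs is #P-hard [Orponen, 1990], efficient exact algorithms rely on structure in the evidence.

The classical tractable cases are evidence for and against singletons [Barnett, 1981] and evidence for and against the members of a hierarchy [Shafer and Logan, 1987]. Pinto Prieto and de Haan [2022] studied evidence that fits no hierarchy; see also Pinto Prieto [2024]. They offer two remedies. One discards as few pieces as possible. The other merges overlapping sets, at a cost exponential in the size of the largest merged set. They ask for finer measures of the distance to a hierarchy.

A small example shows why such measures are needed. A leak lies in exactly one of $t\ge5$ consecutive segments of a pipeline. An inspection of the joint between segments $i$ and $i+1$ finds nothing, which is uncertain evidence against $\{i,i+1\}$. If every joint is inspected, the first remedy discards about half of the inspections, and the second merges the whole frame. Yet each inspection is incompatible, as a member of a hierarchy, only with its neighbours. The conflicts form a path.

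Other exact methods use other kinds of structure. The general bound for propagation in a qualitative Markov tree is exponential in the size of its largest partition [Shafer et al., 1987]. Focal-point methods work on the intersections of focal elements [Chaveroche et al., 2021]. For simple support functions, one can also apply model counting algorithms to the incidence graph of possibilities and pieces of evidence. These exploit its treewidth [Slivovsky and Szeider, 2020] or a supplied decomposition of small ps-width [Sæther et al., 2015].

**Contributions** We show that every tree decomposition of the conflict graph yields hierarchies in which the evidence that fails to fit at any one node lies in a single bag (Theorem 5.1). We also show how to find good hierarchies without a decomposition (Theorem 5.4). Together these give our main result, Theorem 6.1, which improves the algorithm of Pinto Prieto and de Haan in three ways. It accepts arbitrary mass functions and arbitrary query sets. It recovers their running time, up to a polynomial factor, on all their inputs (Corollary 6.2). And it runs in polynomial time on families where their bound is exponential, as are the general bounds for Markov trees, focal points and incidence treewidth (Proposition 6.4). We complement it with hardness results for classes of conflict graphs of unbounded treewidth (Theorem 3.3).

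**Outline** Section 2 fixes notation. Section 3 defines our parameters and states the hardness results. Section 4 explains how to compute along a hierarchy that does not fit the evidence, and Section 5 constructs suitable hierarchies. Section 6 contains the main theorem and the comparison with earlier work. Statements marked ⋆ are proved in the appendix.

## 2 PRELIMINARIES

Let $\Theta$ be a finite frame of discernment. A *basic probability assignment* (b.p.a.) is a probability distribution on the nonempty subsets of $\Theta$. The sets of positive mass are its *focal elements*. A b.p.a. is *dichotomous*, with *focus* $A$, if its focal elements are among $A$, $\Theta\setminus A$ and $\Theta$. It is *simple* if they are among $A$ and $\Theta$. We discard b.p.a.'s whose only focal element is $\Theta$, since they do not affect a combination.

**Definition 2.1** (Dempster's rule). Let $m_1,\dots,m_n$ be b.p.a.'s, which we also call *pieces*. Draw independent sets $F_i$ from $m_i$, put $F=\bigcap_iF_i$, and assume $\Pr[F\ne\emptyset]>0$. The combination $m=\bigoplus_i m_i$ is the distribution of $F$ conditioned on $F\neq\emptyset$. Its plausibility and belief functions are
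$$\mathrm{Plau}(B)=\frac{\Pr[F\cap B\ne\emptyset]}{\Pr[F\ne\emptyset]},\qquad \mathrm{Bel}(B)=1-\mathrm{Plau}(\Theta\setminus B).$$

An input $x$ lists $\Theta$, the focal elements of each piece with their rational masses, and a query set $B\subseteq\Theta$. If a decomposition is supplied, it is part of $x$. Running times count bit operations.

A *hierarchy* is a family of nonempty sets any two of which are nested or disjoint. The merging procedure of Pinto Prieto and de Haan turns the foci of simple b.p.a.'s into a hierarchy by repeatedly taking unions. Each focus ends up as a member of this hierarchy or as a subset of a merged member, and the merged members are inclusion-minimal. The *level of merging* is the size of the largest merged member.

**Theorem 2.2** (Pinto Prieto and de Haan, 2022, Theorem 6.6). *For simple b.p.a.'s with level of merging $k$, the belief and plausibility of each focus and of its complement can be computed in time $2^k\cdot\mathrm{poly}(|x|)$.*

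A *tree decomposition* of a graph is a tree whose nodes are labelled by vertex sets, called *bags*, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its *width* is the largest bag size minus one. The *treewidth* is the least possible width. A graph is *chordal* if it has no induced cycle of length at least four. A vertex is *simplicial* if its neighbours form a clique. We use the following standard facts.

- Every clique lies in a bag, and turning all bags into cliques gives a chordal graph.
- Chordality is preserved by taking induced subgraphs and by gluing two graphs along a clique.
- A chordal graph is complete or has two nonadjacent simplicial vertices [Dirac, 1961].

## 3 THE COMPLEXITY OF COMBINING EVIDENCE WITH GIVEN CONFLICTS

### 3.1 MEASURING CONFLICT

**Definition 3.1** (Conflict graph). Two points of $\Theta$ lie in the same *block* of $m_i$ if they belong to the same focal elements of $m_i$. The *conflict graph* $G$ has vertices $1,\dots,n$. Distinct vertices $i,j$ are adjacent unless some block of $m_i$ and some block of $m_j$ have union $\Theta$.

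Two dichotomous pieces are adjacent exactly when their foci divide $\Theta$ into four nonempty regions. This is the *total conflict* of Pinto Prieto and de Haan. It concerns the shape of the sets and is unrelated to the mass lost in normalization. For general partitions, nonadjacency is known in phylogenetics as strong compatibility [Dress et al., 1997].

A large bag can be cheap if its pieces have few distinct intersections. We therefore use two measures besides size.

**Definition 3.2** (Load and breadth). A *selection* from $X\subseteq\{1,\dots,n\}$ consists of one focal element of $m_i$ for each $i$ in some subset of $X$. The empty selection has intersection $\Theta$.

- The *load* of $X$ is the maximum, over $\theta\in\Theta$, of the number of distinct intersections of selections from $X$ that contain $\theta$.
- The *breadth* of $X$ is the largest size of a selection from $X$ whose intersection is nonempty and strictly grows whenever one member is dropped.

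The *conflict breadth* is the least integer $b\ge1$ such that $G$ has a tree decomposition in which every bag has breadth at most $b$.

If $G$ has treewidth $w$, then $b\le w+1$. For dichotomous pieces, the load of $X$ is at most $2^{|X|}$, because each piece has at most one focal element other than $\Theta$ that contains a given point.

### 3.2 HARDNESS FOR UNBOUNDED TREEWIDTH

Before turning to algorithms, we record what a restriction on the conflict graph cannot achieve. The proofs transfer known lower bounds by realizing an arbitrary graph as a conflict graph.

**Theorem⋆ 3.3.** *Let $\mathcal G$ be a class of graphs of unbounded treewidth.*

1. *If $\mathcal G$ is recursively enumerable and FPT ≠ W[1], no polynomial-time algorithm computes $\mathrm{Bel}(B)$ for arbitrary b.p.a.'s with conflict graph in $\mathcal G$.*
2. *If $\mathcal G$ is closed under minors, this problem is #P-hard even for simple b.p.a.'s.*

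**Proposition⋆ 3.4.** *Let $0<\varepsilon<1$. Suppose that, for simple b.p.a.'s with a supplied tree decomposition of $G$ of width $w$, one can compute $\mathrm{Bel}(B)$ in time $(2-\varepsilon)^w\cdot\mathrm{poly}(|x|)$. Then satisfiability of CNF formulas $\varphi$ with $t$ variables and clauses of any length can be decided in time $(2-\varepsilon)^t\cdot\mathrm{poly}(|\varphi|)$.*

## 4 COMPUTING ALONG A HIERARCHY THAT DOES NOT FIT

In this section, we reduce Dempster's rule to a covering problem. We then solve that problem along an arbitrary hierarchy, at a cost that depends on how badly the hierarchy fits.

### 4.1 REDUCING TO A COVERING PROBLEM

**Definition 4.1** (Covering instance). A *covering instance* consists of a finite set $U$ and independent random subsets $S_i\subseteq U$, for $i\in I$. Each is given by a list of *values* with positive rational probabilities. The task is to compute $\Pr[\bigcup_iS_i=U]$. We use the following terms.

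- The *support* $U_i$ of piece $i$ is the union of its values. Pieces with empty support are discarded.
- Piece $j$ *cuts* $Y\subseteq U$ if some value of $S_j$ meets $Y$ without containing it.
- The graph $\Gamma$ on $I$ joins distinct $i,j$ if $i$ cuts $U_j$ and $j$ cuts $U_i$.
- For $X\subseteq I$, $\lambda(X)$ is the number of distinct unions formed by choosing at most one value from each piece in $X$.
- $\beta(X)$ is the largest size of such a choice in which each chosen value has a point outside all the others.

Every union can be thinned to a choice of the last kind. Hence $\lambda(X)\le(|x|+1)^{\beta(X)}$ for an instance of size $|x|$.

The reduction conditions on the first point that survives the intersection, as in the disjoint-products method of reliability theory [Ball and Provan, 1988].

**Lemma 4.2.** *Computing $m(B)$, $\mathrm{Bel}(B)$ and $\mathrm{Plau}(B)$ reduces in polynomial time to $O(|\Theta|)$ covering instances. In each of them, $\Gamma$ is a subgraph of $G$. Moreover, for every set $X$ of pieces, $\lambda(X\cap I)$ is at most the load of $X$, and $\beta(X\cap I)$ is at most the breadth of $X$.*

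*Proof.* For disjoint $C,U\subseteq\Theta$ with $C\neq\emptyset$, let $p(C,U)=\Pr[C\subseteq F,\ F\cap U=\emptyset]$. Order $\Theta$ arbitrarily. For nonempty $B$,
$$\Pr[F=B]=p(B,\Theta\setminus B),\qquad \Pr[F\cap B\ne\emptyset]=\sum_{\theta\in B}p\big(\{\theta\},\{\theta'\in B:\theta'<\theta\}\big).$$
Taking $B=\Theta$ gives the normalization constant, so $O(|\Theta|)$ values of $p$ suffice.

If some piece has no focal element containing $C$, then $p(C,U)=0$. Otherwise, let $S_i$ be distributed as $U\setminus F_i$ conditioned on $C\subseteq F_i$. By independence,
$$p(C,U)=\Pr\Big[\bigcup_iS_i=U\Big]\cdot\prod_i\Pr[C\subseteq F_i].$$

Fix $\theta\in C$. Suppose that $i,j$ are nonadjacent in $G$, as witnessed by blocks $P$ of $m_i$ and $P'$ of $m_j$. By symmetry, assume $\theta\in P$. Every focal element of $m_i$ that contains $C$ contains $P$, so $U_i\subseteq\Theta\setminus P\subseteq P'$. Every focal element of $m_j$ contains or misses $P'$. Thus $j$ does not cut $U_i$, and $i,j$ are nonadjacent in $\Gamma$.

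Finally, a union of values is the complement in $U$ of the intersection of a selection, and this intersection contains $\theta$. If a chosen value has a point outside the others, dropping the corresponding focal element adds that point to the intersection. This gives both inequalities. □

Instances with $U=\emptyset$ have answer 1, so from now on $U\neq\emptyset$. We will use four elementary facts.

**Lemma 4.3.** *In every covering instance, the following hold.*

1. *If $j$ cuts $Y$ and $Y\subseteq Y'$, then $j$ cuts $Y'$.*
2. *If $U_j$ meets $Y$ and $j$ does not cut $Y$, then $Y\subseteq U_j$.*
3. *If $Y\cap Y'\ne\emptyset$ and $j$ cuts $Y\cup Y'$, then $j$ cuts $Y$ or $Y'$.*
4. *If every $q\in Q$ has a piece $j_q\in X$ with $U_{j_q}\cap Q=\{q\}$, then $|Q|\le\beta(X)$.*

*Proof.* (1) The same value is a witness. (2) Some value meets $Y$, and it must contain $Y$. (3) A value that contains or misses each of $Y,Y'$ treats them alike, since they share a point. (4) The pieces $j_q$ are distinct. For each $q$, choose a value of $j_q$ that contains $q$. □

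### 4.2 THE RECURSION

**Definition 4.4** (Active pieces). A hierarchy on $U$ is *full* if it contains $U$ and all singletons. Its members are called *nodes*. The *children* of a node $Y$ are the maximal nodes properly contained in it; they partition $Y$ when $|Y|>1$. Piece $j$ is *active* at $Y$ if it cuts $Y$ and $U_j$ is not contained in a child of $Y$. We write $\mathrm{act}(Y)$ for the set of these pieces.

The algorithm below is a form of recursive conditioning with caching [Darwiche, 2001]. As in Sæther et al. [2015], the cache is indexed by the points that remain uncovered.

**Proposition 4.5.** *Given a full hierarchy with $\lambda(\mathrm{act}(Y))\le\ell$ at every node $Y$, a covering instance can be solved in time $\ell\cdot\mathrm{poly}(|x|)$.*

*Proof.* Assign each piece to the smallest node containing its support. Let $i_1,\dots,i_t$ be the pieces assigned to $Y$. For $0\le s\le t$ and $Z\subseteq Y$, let $f(Y,s,Z)$ be the probability that $Z$ is covered by $i_{s+1},\dots,i_t$ together with the pieces assigned to proper descendants of $Y$. The answer is $f(U,0,U)$.

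We have $f(Y,s,\emptyset)=1$. For nonempty $Z$,
$$f(Y,s,Z)=\sum_T\Pr[S_{i_{s+1}}=T]\,f(Y,s+1,Z\setminus T)\qquad(s<t),$$
$$f(Y,t,Z)=\prod_{C\text{ child of }Y}f(C,0,Z\cap C)\qquad(|Y|>1),$$
and $f(Y,t,Z)=0$ if $|Y|=1$. The product formula holds because each remaining piece has its support inside a single child.

Evaluate these equations recursively, storing all results. In every call, $Z=Y\setminus\bigcup_{j\in J}T_j$. Here $T_j$ is a value of piece $j$, and $J$ consists of $i_1,\dots,i_s$ and the pieces assigned to proper ancestors of $Y$. No piece in $J$ has its support inside a child of $Y$. So if $j\in J$ is not active at $Y$, then $T_j$ contains or misses $Y$. It follows that $Z$ is either empty or the complement in $Y$ of a union counted by $\lambda(\mathrm{act}(Y))$.

Each of the polynomially many pairs $(Y,s)$ therefore has at most $\ell+1$ stored results. To bound the sizes of the numbers, choose a common denominator for each piece. Multiplying $f(Y,s,Z)$ by the denominators of the pieces it involves gives an integer of polynomial length, and the recursion can be run on these integers. □

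## 5 BUILDING A HIERARCHY FROM THE CONFLICTS

A tree decomposition of $\Gamma$ does not directly separate the covering problem. Nonadjacent pieces can have nested supports, and a single point can lie in the supports of arbitrarily many of them. In this section, we show that this causes no loss.

### 5.1 STARTING FROM A TREE DECOMPOSITION

Call $Y\subseteq U$ *connected* if the hypergraph on $Y$ whose edges are the supports contained in $Y$ is connected. In particular, singletons are connected.

**Theorem 5.1.** *Given a tree decomposition of $\Gamma$, one can construct in polynomial time a full hierarchy in which every set $\mathrm{act}(Y)$ is contained in a bag and every node other than $U$ is connected.*

The construction merges the supports one at a time and keeps all intermediate sets. Two lemmas provide the order of merging. They are related in spirit to work on triangulations that respect a partial order [Habib and Möhring, 1994] and on tree-like cubical complexes [Bandelt and Chepoi, 1996].

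Let $H$ be a supergraph of $\Gamma$ on $I$, and let $N[v]$ denote the closed neighbourhood of $v$ in $H$. Divide $I\setminus N[v]$ into the set $L_v$ of pieces that cut $U_v$ and the set $M_v$ of those that do not. By the definition of $\Gamma$ and Lemma 4.3(2),
$$j\in L_v\quad\Longrightarrow\quad v\text{ does not cut }U_j,\ \text{ and }\ U_j\subseteq U_v.\tag{1}$$

**Lemma 5.2.** *One can construct in polynomial time a chordal supergraph $H$ of $\Gamma$ such that every clique of $H$ lies in a bag and, for every $v$, no edge of $H$ joins $L_v$ to $M_v$.*

*Proof.* Start by turning all bags into cliques. While some $v$ has edges between $L_v$ and $M_v$, delete all those edges and recompute the sets. There are at most $|I|^2$ rounds, and cliques remain inside bags. We check that each round preserves the other two properties.

No edge of $\Gamma$ is deleted. Indeed, let $j\in L_v$ and let $j'$ be adjacent to $j$ in $\Gamma$. Then $j'$ cuts $U_j$. By (1) and Lemma 4.3(1), it cuts $U_v$, so $j'\notin M_v$.

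For chordality, let $D$ be a component of $H-N[v]$, and let $X_D$ be its set of neighbours outside $D$. All members of $X_D$ are adjacent to $v$. They form a clique: otherwise two nonadjacent members, a shortest path between them through $D$, and $v$ would form an induced cycle of length at least four. The new graph is obtained from $H[N[v]]$ by gluing on, for each $D$, the graphs
$$H[(D\cap L_v)\cup X_D]\quad\text{and}\quad H[(D\cap M_v)\cup X_D]$$
along the clique $X_D$. All these graphs are chordal, so the result is chordal. □

**Lemma 5.3.** *For this graph $H$, every nonempty $W\subseteq I$ contains a vertex $v$ that is simplicial in $H[W]$ and satisfies $L_v\cap W=\emptyset$.*

*Proof.* The relation "$j\in L_v$" is acyclic. Along a cycle, (1) would force all supports to equal one set $Y$. Every piece on the cycle would then cut $Y$, by the definition of $L_v$, and also not cut $Y$, by (1).

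We can therefore choose a simplicial vertex $v$ of $H[W]$ such that $L_v$ contains no simplicial vertex of $H[W]$. Suppose that $j\in L_v\cap W$, and let $D$ be the component of $H[W\setminus N[v]]$ containing $j$. By Lemma 5.2, $D\subseteq L_v$.

The neighbours of $D$ in $W\setminus D$ are neighbours of $v$, so they form a clique $X$. The graph $H[D\cup X]$ is complete or has two nonadjacent simplicial vertices. In either case it has a simplicial vertex in $D$. All neighbours of that vertex in $W$ lie in $D\cup X$, so it is also simplicial in $H[W]$. This contradicts the choice of $v$. □

*Proof of Theorem 5.1.* Repeatedly remove a vertex given by Lemma 5.3, and number the pieces $1,\dots,|I|$ in order of removal. Let $K_v$ consist of $v$ and its later neighbours in $H$. Then $K_v$ is a clique, and
$$\text{every }j>v\text{ that cuts }U_v\text{ belongs to }K_v.\tag{2}$$

Let $\mathcal P_0$ be the partition of $U$ into singletons. Obtain $\mathcal P_v$ from $\mathcal P_{v-1}$ by merging all parts that meet $U_v$ into one part $R_v$. We claim that
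$$\text{every }j>v\text{ that cuts }R_v\text{ belongs to }K_v.\tag{3}$$

We use induction on $v$. The set $R_v$ is the union of $U_v$ and parts that meet $U_v$. By repeated use of Lemma 4.3(3), $j$ cuts $U_v$ or one of these parts. In the first case, (2) applies. In the second, the part is not a singleton, so it equals $R_c$ for some $c<v$, and $j\in K_c$ by induction. There are two possibilities.

- If $v$ cuts $R_c$, then also $v\in K_c$. Since $K_c$ is a clique, $j\in K_v$.
- If $v$ does not cut $R_c$, then $R_c\subseteq U_v$ by Lemma 4.3(2). Hence $j$ cuts $U_v$, and (2) applies.

This proves (3).

Let the hierarchy consist of $U$ and all parts of all the partitions. Each $R_v$ is connected, by induction on $v$. It remains to examine the active pieces.

No piece is active at a singleton. Suppose that $Y=R_v$ is not a singleton, and choose the least such $v$. The children of $Y$ are then the parts of $\mathcal P_{v-1}$ merged at step $v$. A piece $j<v$ has its support inside a part of $\mathcal P_{v-1}$, so this support lies in a child of $Y$ or misses $Y$. Such a piece is not active at $Y$. By (3), $\mathrm{act}(Y)\subseteq K_v$, and $K_v$ lies in a bag.

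The only other possible node is $U$, when it is not a part of the last partition. Its children are then the parts of that partition, and each support lies in one of them. Thus $\mathrm{act}(U)=\emptyset$. □

### 5.2 WORKING WITHOUT A TREE DECOMPOSITION

Bags of small breadth can be very large, so algorithms for treewidth do not find them. Instead, we show that each node of the hierarchy above, and its division into children, is determined by a few points of $U$.

Breadth is analogous to the bag measure in induced matching treewidth [Yolov, 2018], and Lima et al. [2024] also use induced matchings to bound minimal distinguishing sets. Assembling a decomposition from a list of candidates goes back to Arnborg et al. [1987].

**Theorem 5.4.** *Given a covering instance and an integer $b\ge1$, an algorithm running in time $|x|^{O(b)}$ either fails or returns a full hierarchy with $\beta(\mathrm{act}(Y))\le b$ at every node. It succeeds whenever $\Gamma$ has a tree decomposition with $\beta(X)\le b$ for every bag $X$.*

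*Proof.* We first describe the algorithm.

The *candidate nodes* are $U$, the singletons, and the following sets. For each $Q\subseteq U$ with $|Q|\le2b$, take the components of the hypergraph on $U$ whose edges are the supports that miss $Q$.

The *candidate partitions* of a candidate node $Y$ are obtained as follows. For each $Q\subseteq Y$ with $|Q|\le4b$ and each partition $\pi$ of $Q$, take the components of the hypergraph on $Y$ whose edges are the supports contained in $Y$ that meet at most one class of $\pi$. There are $(|U|+1)^{O(b)}$ candidates in total.

Process the candidate nodes by increasing size. Accept all singletons. Accept a larger node $Y$ if it has a candidate partition into at least two accepted nodes such that, with these as children, $\beta(\mathrm{act}(Y))\le b$. This condition can be tested by trying all choices of $b+1$ values. If $U$ is accepted, the recorded partitions give the required hierarchy. Otherwise the algorithm fails.

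Now suppose that the stated tree decomposition exists, and let $\mathcal H$ be the hierarchy given by Theorem 5.1. It satisfies $\beta(\mathrm{act}(Y))\le b$ at every node. It therefore suffices to show that its nodes and its partitions into children are candidates.

*Nodes.* Let $Y\ne U$ be a node of $\mathcal H$. Let $J$ be the set of pieces whose supports meet both $Y$ and $U\setminus Y$. Choose an inclusion-minimal $Q\subseteq U\setminus Y$ that meets all these supports. By minimality, every $q\in Q$ has a piece $j_q\in J$ with $U_{j_q}\cap Q=\{q\}$.

The pieces $j_q$ that cut $Y$ are active at $Y$. By Lemma 4.3(4), there are at most $b$ of them. The supports of the other pieces $j_q$ contain $Y$, by Lemma 4.3(2). These supports pairwise intersect and are pairwise incomparable. By Lemma 4.3(2) again, their pieces form a clique in $\Gamma$. This clique lies in a bag, so there are at most $b$ of these pieces too. Hence $|Q|\le2b$.

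Every support that misses $Q$ lies inside $Y$ or outside $Y$, and every support inside $Y$ misses $Q$. Since $Y$ is connected, it is a candidate node.

*Partitions.* Let $Y$ be a node of $\mathcal H$ with $|Y|>1$. Now let $J$ be the set of pieces whose supports lie inside $Y$ and meet at least two children. Choose an inclusion-minimal $Q\subseteq Y$ such that $U_j\cap Q$ meets at least two children for every $j\in J$. By minimality, every $q\in Q$ has a piece $j_q\in J$ with $q\in U_{j_q}$ such that $U_{j_q}\cap(Q\setminus\{q\})$ lies in one child $C_q$ not containing $q$.

Colour the children red or blue, independently and uniformly. Let $Q'$ consist of those $q\in Q$ that lie in a red child and for which $C_q$ is blue. Each $q$ qualifies with probability $1/4$, so some colouring has $|Q'|\ge|Q|/4$. For each $q\in Q'$ we have $U_{j_q}\cap Q'=\{q\}$.

If $|Q'|\ge2$, none of these supports contains $Y$. Their pieces then cut $Y$, by Lemma 4.3(2), and so are active at $Y$. Lemma 4.3(4) gives $|Q'|\le b$. This inequality also holds if $|Q'|\le1$. Hence $|Q|\le4b$.

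Let $\pi$ be the partition of $Q$ induced by the children. A support inside $Y$ meets at most one class of $\pi$ exactly when it lies inside a child. Since the children are connected, they form the candidate partition determined by $(Q,\pi)$. □

## 6 COMBINING ARBITRARY BODIES OF EVIDENCE

### 6.1 THE MAIN RESULT

**Theorem 6.1.** *Let $m_1,\dots,m_n$ be b.p.a.'s with rational masses over an explicitly listed frame $\Theta$, whose combination $m$ is defined. Let $G$ be their conflict graph. For every $B\subseteq\Theta$, the values $m(B)$, $\mathrm{Bel}(B)$ and $\mathrm{Plau}(B)$ can be computed exactly and deterministically within each of the following bounds.*

**(a)** *Time $\ell\cdot\mathrm{poly}(|x|)$, given a tree decomposition of $G$ whose bags have load at most $\ell$.*

**(b)** *Time $|x|^{O(b)}$, where $b$ is the conflict breadth. Neither $b$ nor a decomposition has to be given.*

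**(c)** *If all pieces are dichotomous, time $2^w\cdot\mathrm{poly}(|x|)$ given a tree decomposition of $G$ of width $w$. If none is given, time $2^{O(w)}\cdot\mathrm{poly}(|x|)$, where $w$ is the treewidth of $G$.*

*Proof.* Apply Lemma 4.2. For each resulting covering instance, a tree decomposition of $G$ restricts to one of $\Gamma$. The values of $\lambda$ and $\beta$ on the restricted bags are bounded by the loads and breadths of the original bags.

For (a), apply Theorem 5.1 and then Proposition 4.5.

For (b), run the algorithm of Theorem 5.4 with parameters $1,2,\dots$ until it succeeds, which happens at $b$ at the latest. The resulting hierarchy has $\lambda(\mathrm{act}(Y))\le(|x|+1)^b$ at every node, and Proposition 4.5 applies.

For (c), a bag with at most $w+1$ pieces has load at most $2^{w+1}$, so (a) applies. If no decomposition is given, one of width at most $2w+1$ can be computed in time $2^{O(w)}n$ [Korhonen, 2021]. □

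### 6.2 COMPARING WITH EARLIER BOUNDS

The bound of Theorem 2.2 already follows from the decomposition whose bags are the connected components of $G$. This coarse decomposition is familiar from phylogenetics [Dress et al., 2011].

**Corollary 6.2.** *For dichotomous pieces, the values in Theorem 6.1 can be computed within the following bounds, without being given a hierarchy or a decomposition.*

1. *Time $2^k\cdot\mathrm{poly}(|x|)$, if there is a hierarchy such that each focus, possibly after complementation, is a member or a subset of a minimal member of size at most $k$. This includes all inputs with level of merging $k$.*
2. *Time $2^d\cdot\mathrm{poly}(|x|)$, if deleting $d$ pieces would leave foci that form a hierarchy after suitable complementations.*

*Proof.* (1) Complementing a focus changes neither its blocks nor $G$. A member of the hierarchy is nested with or disjoint from every other chosen focus, so its piece is isolated in $G$. Foci inside different minimal members are disjoint. Hence, in a component with at least two pieces, all chosen foci lie in one set $M$ with $|M|\le k$.

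Every intersection of a selection from this component is a union of singletons of $M$ and possibly $\Theta\setminus M$. At most $2^k$ such unions contain a given point. An isolated piece has load at most 2. Now apply Theorem 6.1(a) with the components as bags.

(2) The graph $G$ has a vertex cover of size at most $d$. Find a minimum vertex cover $X$ in time $2^d\cdot\mathrm{poly}(n)$ by branching on edges. The bag $X$, joined to the bags $X\cup\{i\}$ for $i\notin X$, gives a decomposition of width at most $d$. Apply Theorem 6.1(c). □

Pinto Prieto and de Haan [2022, Section 6.3] ask how to choose complementary foci so that their algorithm runs fastest. Part 1 attains the bound for the best choice without making one. Part 2 shows that the pieces removed by their vertex cover method can all be kept, in fixed-parameter tractable time for the same parameter.

Since $b\le w+1$, Theorems 6.1(b) and 3.3 also give a dichotomy.

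**Corollary 6.3.** *Assume FPT ≠ W[1], and let $\mathcal G$ be a recursively enumerable class of graphs. Beliefs can be computed in polynomial time for arbitrary b.p.a.'s with conflict graph in $\mathcal G$ if and only if $\mathcal G$ has bounded treewidth.*

Finally, we separate our parameters from the earlier ones. For simple b.p.a.'s, the *incidence graph* joins each piece to the points outside its focus.

**Proposition⋆ 6.4.** *There are two families of bodies of simple b.p.a.'s, on arbitrarily large frames and with input size polynomial in $|\Theta|$. In the first, $G$ has treewidth $O(\log|\Theta|)$. In the second, the conflict breadth is at most 2, although $G$ has treewidth at least $|\Theta|-2$. In both families:*

1. *the level of merging is $|\Theta|$;*
2. *every nonempty subset of $\Theta$ is a focal element of the combination;*
3. *the incidence graph has treewidth at least $\lfloor|\Theta|/2\rfloor$;*
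4. *every qualitative Markov tree on $\Theta$ that carries the pieces has a partition with $\Omega(|\Theta|^{1/3})$ blocks, and with at least $|\Theta|/2$ blocks in the second family.*

Theorem 6.1 handles both families in polynomial time, without a supplied decomposition. We do not claim that it is faster than Markov tree or model counting methods on every input. Nor do we claim a separation from ps-width. Relative to that approach, our contribution is to derive a suitable decomposition from the conflicts and to construct it.

## 7 CONCLUSION

The cost of combining non-hierarchical evidence can be bounded in terms of how its conflicts are arranged, however large the conflicting sets are. For dichotomous evidence, we obtained a running time that is single-exponential in the treewidth of the conflict graph. For arbitrary evidence, we obtained polynomial time whenever the conflict breadth is bounded.

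We leave open whether time polynomial in $|x|$ and in the optimal load is possible when no decomposition is supplied. Another question is which of these bounds survive when the frame is described by variables and not listed explicitly.

## A ADDITIONAL PROOFS

*Proof of Theorem 3.3.* We adapt the graph encoding of Pinto Prieto and de Haan [2022, Theorem 5.4]. For a graph $(V,E)$, let $W_v=\{v\}\cup\{e\in E:v\in e\}$.

(1) By Grohe [2007], under the stated hypotheses, binary constraint satisfaction with constraint graph in $\mathcal G$, and with the domain given in the input, is not solvable in polynomial time. Take an instance with graph $(V,E)$ and nonempty domain $D$. Let $\Phi$ be the set of forbidden assignments $\phi:\{u,v\}\to D$ with $uv\in E$, and let $\Theta=\{*\}\sqcup V\sqcup E\sqcup\Phi$. Piece $v$ chooses $a\in D$ uniformly and returns the complement of
$$W_v\cup\{\phi\in\Phi: v\in\operatorname{dom}\phi,\ \phi(v)\ne a\}.$$
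The intersection $F$ consists of $*$ and the forbidden assignments that agree with the choices. Hence $\mathrm{Bel}(\{*\})$ is the fraction of assignments that are solutions.

It remains to identify the conflict graph. If $u\neq v$ are nonadjacent, no point is ever removed by both pieces, so their blocks containing $*$ have union $\Theta$. If $e=uv$ is an edge, every block of $m_u$ misses $\{*,v\}$ or $\{u,e\}$, and every block of $m_v$ misses $\{*,u\}$ or $\{v,e\}$. In all four cases the two blocks miss a common point. So the conflict graph is $(V,E)$.

(2) A minor-closed class of unbounded treewidth contains all planar graphs [Robertson and Seymour, 1986], and counting vertex covers of planar graphs is #P-hard [Vadhan, 2001]. Let $\Theta=\{*\}\sqcup V\sqcup E$. For a positive integer $z$, put
$$m_v(\Theta\setminus W_v)=\frac1{1+z},\qquad m_v(\Theta)=\frac z{1+z}.$$
As in part 1, the conflict graph is $(V,E)$. The set $F$ misses $E$ exactly when the pieces that return $\Theta$ form an independent set. Thus
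$$(1+z)^{|V|}\,\mathrm{Bel}(\{*\}\cup V)=\sum_{J\text{ independent}}z^{|J|}.\tag{4}$$
For $z=1$, this is the number of vertex covers. □

*Proof of Proposition 3.4.* Take $z=2^{|V|+1}$ in (4). The digits of the result in base $z$ count the independent sets of each size. Lokshtanov et al. [2018] reduce CNF satisfiability with $t$ variables, in polynomial time, to the maximum independent set problem on a graph with a path decomposition of width $t+O(1)$. Composing the two reductions proves the claim. □

*Proof of Proposition 6.4.* Every piece gives mass $1/2$ to its focus. Both families contain pieces with foci $\{\theta\}$ and $\Theta\setminus\{\theta\}$ for every $\theta\in\Theta$. These pieces are isolated in $G$, and they already give properties 1–3. The complements of singletons merge into $\Theta$, their intersections give all subsets, and the singleton foci create a complete bipartite subgraph of the incidence graph with $\lfloor|\Theta|/2\rfloor$ vertices on each side. Each family also has $t$ further pieces, described below.

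In a qualitative Markov tree [Shafer et al., 1987], each node holds a partition of $\Theta$, and each piece is placed at a node whose partition refines its blocks. The Markov property says the following. Take a block $P$ at a node and, for each branch at that node, a block of the common refinement of that branch's partitions. If each of these blocks meets $P$, they have a common point in $P$.

Choose a node at which each branch holds at most $t/2$ of the further pieces. Group these pieces by branch, treating each piece at the node itself as a separate group. For large $t$, we can colour the groups red and blue so that each colour receives at least $t/3$ pieces. Indeed, colour one group red if it has at least $t/3$ pieces, and otherwise add groups until that number is reached. For every block $P$ at this node, the Markov property gives:

(†) For all $\theta,\theta'\in P$, some point of $P$ lies in the same red foci as $\theta$ and in the same blue foci as $\theta'$.

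*First family.* Include each point of $\{0,1\}^t$ in $\Theta$ independently with probability $1/2$, and put $s=2^{2t/3}$. Call a set a *rectangle* if it is a Cartesian product with respect to a division of the coordinates into two groups of size at most $2t/3$. There are at most $2^{t+2s}$ rectangles. The probability that $\Theta$ contains one with more than $3s$ points is therefore at most $2^{t-s}$.

For large $t$, we can thus fix $\Theta$ so that it contains no such rectangle, $|\Theta|\ge2^t/3$, and no coordinate is constant. The further foci are $\{\theta\in\Theta:\theta_r=1\}$ for $r=1,\dots,t$. The treewidth of $G$ is less than $t=O(\log|\Theta|)$. By (†), each block at the chosen node is a rectangle. That node therefore has at least $|\Theta|/(3s)\ge2^{t/3}/9$ blocks.

*Second family.* Let $r=|\Theta|$ be large, and let the further foci be all $t=\binom r2$ two-element sets. The pairs through one point form a clique of size $r-1$ in $G$. The bag of all pairs has breadth 2, because two distinct intersecting pairs already meet in a single point. Giving each isolated piece its own bag shows that the conflict breadth is at most 2.

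Call a point *mixed* if it lies in at least two red and at least two blue pairs. Two pairs through a point determine that point, so by (†), distinct mixed points lie in distinct blocks.

Let $a$ points lie in at most one red pair, and let $c$ points lie in at most one blue pair. These two groups are disjoint. Counting the pairs between them gives $ac\le a+c$, so by symmetry we may assume $a\le2$. Counting blue pairs gives
$$c+\binom{r-c}{2}\ge\frac13\binom r2,$$
and hence $r-c\ge r/\sqrt3-O(1)$. For large $r$, the number of mixed points is therefore $r-a-c\ge r/2$, and the chosen node has at least that many blocks. □
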